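\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\COR}[1]{\mathsf{COR}(#1)}
\newcommand{\CUT}[1]{\mathsf{CUT}(#1)}
\newcommand{\BELL}[1]{\mathsf{BELL}(#1)}
\newcommand{\CONX}[1]{\mathcal{C}(#1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\DT}{\mathbf{DTIME}(N^{O(\log\log N)})}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{Hardness thresholds for approximate membership\\ in correlation polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every positive semidefinite $n\times n$ matrix with unit diagonal enters the cut polytope when its off-diagonal entries are divided by $2\ln n+4$. We prove that, unless $\NP\subseteq\DT$, no polynomial-time membership test beats semidefiniteness by more than a constant factor: for some $c_0>0$, it is hard to tell members of the polytope from matrices that remain outside after division by $c_0\ln n$. For every constant divisor, the problem is $\NP$-hard under Karp reductions. Both results carry over to the correlation polytope. When the error is measured in the semidefinite order, the threshold is exactly $2/\pi$, assuming $\PP\ne\NP$. As a corollary, under the first assumption, the $O(\log n)$ approximation ratio for maximizing a quadratic form with zero diagonal over $\{-1,1\}^n$ is optimal up to a constant.
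\end{abstract}

\section{Introduction}
\label{s:intro}
A \emph{correlation matrix} is a positive semidefinite (PSD) matrix with unit diagonal. Each such matrix $\Gamma$ is the covariance of a Gaussian vector. It is the second moment matrix of a random vector of signs exactly when it lies in the cut polytope
\[\CUT{n}=\mathsf{cvx}\{yy^\top \mid y\in\{-1,1\}^n\}.\]
With $\{0,1\}$ in place of $\{-1,1\}$ one obtains the correlation polytope $\COR{n}$, whose conic hull is the correlation cone $\CONX{n}$. Caprara, Furini, Gentile, Liberti and Lodi \cite{source}, extending Pitowsky \cite{pitowsky}, give Karp reductions proving that membership in these polyhedra is $\NP$-hard. They also list easy necessary conditions for membership, the first of which is semidefiniteness.

These results concern exact membership. In applications, such as the generation of binary signals with prescribed correlations \cite{furini}, one can often accept some loss. We ask how much loss has to be accepted before the problem becomes easy, and whether any efficient test is substantially better than semidefiniteness.

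We measure the loss in two ways. The first is to add white noise, which replaces $\Gamma$ by
\[\Gamma_\theta=I+\theta(\Gamma-I),\qquad \theta>0.\]
For $\theta<1$ this moves $\Gamma$ towards the barycenter $I$ of $\CUT{n}$. The amount of noise needed is given by the relaxed rank of \cite{source}, taken over sign vectors and with the diagonal left free:
\begin{equation}
g(\Gamma)=\min\Big\{\|p\|_1 \;\Big|\; p\ge0,\ \ \forall i\ne j\ \sum_{y\in\{-1,1\}^n}p_y\,y_iy_j=\Gamma_{ij}\Big\}.
\label{eq:g}
\end{equation}
We call $g$ the \emph{off-diagonal relaxed rank}. Adding a constant to all the weights $p_y$ does not affect the constraints. Hence, for $\Gamma$ with unit diagonal,
\begin{equation}
\Gamma_\theta\in\CUT{n}\iff g(\Gamma)\le1/\theta.
\label{eq:gauge}
\end{equation}
The second way is to ask for a binary signal that delivers, through every linear filter, at least a fraction $\alpha$ of the power prescribed by $\Gamma$. The best fraction is
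\[h(\Gamma)=\max\{\alpha \mid \exists Y\in\CUT{n}\quad Y\succeq\alpha\Gamma\}.\]
For a correlation matrix $h(\Gamma)\le1$, with equality iff $\Gamma\in\CUT{n}$.

This gives two gap problems, whose input is a rational correlation matrix $\Gamma$:
\begin{enumerate}
\item \emph{noisy membership with factor $K\ge1$}: distinguish $\Gamma\in\CUT{n}$ from $g(\Gamma)>K$;
\item \emph{dominated membership with factor $\alpha\le1$}: distinguish $\Gamma\in\CUT{n}$ from $h(\Gamma)<\alpha$.
\end{enumerate}
Known rounding arguments show that the second alternative never occurs if $K\ge2\ln n+4$, respectively if $\alpha\le2/\pi$. Our two main theorems match these bounds.
\begin{itemize}
\item Noisy membership is $\NP$-hard under Karp reductions for every constant $K$. For some $c_0>0$, it is hard with $K=c_0\ln n$ under deterministic many-one reductions that take time $N^{O(\log\log N)}$ on inputs of size $N$ (Thm.~\ref{thm:noisy}).
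\item Dominated membership is $\NP$-hard under Karp reductions for every constant $\alpha\in(2/\pi,1]$ (Thm.~\ref{thm:dom}).
\end{itemize}
Thus, unless $\NP\subseteq\DT$, the smallest eigenvalue of $\Gamma$ approximates $g(\Gamma)$ as well as any polynomial-time algorithm does, up to a constant factor. Under the same assumption, we find that the approximation threshold of quadratic programming over $\{-1,1\}^n$ with zero diagonal is $\Theta(\log n)$. The best previous lower bound known to us is $(\log n)^{1-o(1)}$, under quasi-polynomial reductions \cite{mz}. The only result from complexity theory used in our proofs is the basic PCP theorem.

Sect.~\ref{s:lit} reviews earlier work and the ideas we borrow from it. Sect.~\ref{s:suff} proves the two rounding bounds. The main theorems and their corollaries are in Sect.~\ref{s:hard}. Sect.~\ref{s:related} treats Bell correlations and support graphs, and Sect.~\ref{s:concl} lists what remains open.

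\section{Literature review}
\label{s:lit}
Approximate optimization over correlation polyhedra has been studied at length. We explain here why this does not settle approximate membership.

\subsection{Membership}
For the polyhedra themselves we refer to \cite{dl}. Exact membership is $\NP$-hard \cite{pitowsky,source}, and so is the related problem of computing optimal bounds on the probability of a union \cite{kmm}. The linear program in Eq.~\eqref{eq:g} also gives the shortest duration of certain multi-qubit gates, and its exact solution is shown to be $\NP$-hard in that setting in \cite{bhk}; see \cite{fkhk} for complex analogues of the cut polytope. The ellipsoid method extends the hardness of membership to inverse polynomial precision, with Cook--Turing reductions \cite{gls}. We know of no earlier hardness result for either gap problem with a constant factor different from $1$.

\subsection{Linear optimization}
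Consider the problem
\begin{equation}
\max\{y^\top Wy \mid y\in\{-1,1\}^n\}.
\label{eq:qp}
\end{equation}
If $W$ has zero diagonal, the semidefinite relaxation has ratio $O(\log n)$ \cite{nrt,megretski,cw}, and this analysis of the relaxation is tight \cite{ammn}. Hardness under quasi-polynomial reductions was proved for the ratio $(\log n)^\gamma$, for some $\gamma>0$, by Arora, Berger, Hazan, Kindler and Safra \cite{abhks}. The exponent was raised by Khot and Safra \cite{ks}, and then to $1-o(1)$ by Minzer and Zheng \cite{mz}. If $W$ is PSD, the relaxation has ratio $\pi/2$ \cite{nesterov}, and Bri\"et, Regev and Saket proved that any smaller ratio is $\NP$-hard \cite{brs}.

An approximation algorithm for optimization can be turned into one for decomposition \cite{cv}. To transfer hardness one would need the converse, which \cite{gls} does not supply for errors of constant size. The difficulty is that a reduction to membership must write down a point of the polytope, including all pairwise correlations, without knowing the solution which that point encodes.

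\subsection{Proof techniques}
We overcome this difficulty by randomizing the solution until its pairwise statistics can be predicted. This is the principle of zero-knowledge PCPs \cite{dfkns,gos}. Broadbent and Grilo \cite{bg} used it to obtain a Karp reduction, with inverse polynomial gap, for the consistency of quantum marginals. We need only a very weak form of it, which we construct directly.

The use of a linear subspace to enforce consistency of labels, followed by a central limit theorem, comes from \cite{grsw,brs}. Those papers start from smooth label cover, whose size grows too quickly with the gap to give a logarithmic factor. We replace it by a norm inequality for tensor powers of a subspace (Lemma \ref{lem:tensor}), proved one coordinate at a time in the spirit of \cite{ds}. We also replace the long code by a short family of sign functions, built from the hashing scheme of \cite{ccf} and analyzed with fourth moments \cite{berger}. Removing the diagonal by duplicating variables is a device from \cite{abhks}.

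\section{Some sufficient conditions for membership in $\CUT{n}$}
\label{s:suff}
The results in this section are dual forms of those in \cite{nrt,megretski,cw,nesterov}. We write $J$ for the all-one matrix and $\zeta$ for a standard Gaussian variable. Note that $g$ depends only on the off-diagonal entries, and is subadditive and positively homogeneous.

\begin{proposition}
\label{prop:upper}
Every correlation matrix $\Gamma$ of order $n\ge2$ satisfies $g(\Gamma)\le2\ln n+4$ and $h(\Gamma)\ge2/\pi$.
\end{proposition}
\begin{proof}
Let $(\zeta_1,\dots,\zeta_n)$ be a centered Gaussian vector with covariance $\Gamma$. Let $T=\sqrt{2\ln n}$, let $u_i$ be the point of $[-T,T]$ nearest to $\zeta_i$, and put $r_i=\zeta_i-u_i$. Rounding the numbers $u_i/T$ independently to signs with these means shows that $g(\E\,uu^\top)\le T^2$. Gaussian integration by parts and the bound $\Pr(|\zeta|>s)\le e^{-s^2/2}$ give
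\[|\E\,\zeta_ir_j|=|\Gamma_{ij}|\Pr(|\zeta|>T)\le\frac1n,\qquad
\E\,r_i^2\le\int_0^\infty2s\,e^{-(T+s)^2/2}\,ds\le\frac2n.\]
So the entries of $\Gamma-\E\,uu^\top$ are at most $4/n$ in absolute value. The pairs $\{i,j\}$ can be partitioned into $n$ matchings. A symmetric matrix supported on a matching, with entries in $[-1,1]$, has $g\le1$, as it is realized by independent pairs of unbiased signs. Therefore $g(\Gamma)\le T^2+4$.

The vector of signs of the $\zeta_i$ has second moments $Y_{ij}=\frac2\pi\arcsin\Gamma_{ij}$. The Taylor coefficients of $\arcsin$ are non-negative and entrywise powers of $\Gamma$ are PSD, so $Y\succeq\frac2\pi\Gamma$.
\end{proof}

\begin{corollary}
\label{cor:eig}
Let $\Gamma$ be symmetric with unit diagonal, and let $\kappa=1-\lambda_{\min}(\Gamma)$. Then $\kappa\le g(\Gamma)\le(2\ln n+4)\kappa$.
\end{corollary}
\begin{proof}
An optimal $p$ in Eq.~\eqref{eq:g} gives $\Gamma-I+g(\Gamma)I=\sum_yp_y\,yy^\top\succeq0$, whence the lower bound. If $\kappa=0$ then $\Gamma=I$. Otherwise, apply Prop.~\ref{prop:upper} to the correlation matrix $\Gamma_{1/\kappa}$.
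\end{proof}

\section{New hardness results}
\label{s:hard}
We reduce from graph coloring, using the following form of the PCP theorem.

\begin{theorem}[\cite{almss,petrank}]
\label{thm:pcp}
There is a constant $\eta\in(0,1)$ for which it is $\NP$-hard, under Karp reductions, to distinguish between simple graphs $G=(V,E)$ that are 3-colorable (YES instances) and those in which every 3-coloring leaves at least $\eta|E|>0$ edges monochromatic (NO instances).
\end{theorem}

From $G$ we shall construct a subspace $U$, and a correlation matrix whose columns lie in $U$. For a YES instance the matrix is in the cut polytope. For a NO instance, no vector of $U$ resembles a sign vector. The construction, which occupies Sect.~\ref{s:csp}--\ref{s:encode}, is common to both main theorems. We write $[q]=\{1,\dots,q\}$, and $\avg$ for a uniform average.

\subsection{A constraint system with predictable correlations}
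\label{s:csp}
Colors are elements of the field $\mathbb{F}_3$. For each vertex $v$ we introduce three \emph{shares} $x_{v1},x_{v2},x_{v3}\in\mathbb{F}_3$. Each edge $uv$, oriented arbitrarily, has its own three \emph{signs} $\sigma_1,\sigma_2,\sigma_3\in\{-1,1\}\subset\mathbb{F}_3$, its own \emph{table entries} $r_{ij},s_{ij}\in\mathbb{F}_3$ for $i,j\in[3]$, and nine constraints:
\begin{align}
\forall i\in[3]\qquad r_{i1}+r_{i2}+r_{i3}&=\sigma_1(x_{ui}-x_{vi}),\label{eq:c1}\\
\forall j\in[3]\qquad s_{1j}+s_{2j}+s_{3j}&=\sigma_2(r_{1j}+r_{2j}+r_{3j}),\label{eq:c2}\\
\forall i\in[3]\qquad s_{i1}+s_{i2}+s_{i3}&=\sigma_3\,\delta_{i1}.\label{eq:c3}
\end{align}
Here $\delta_{i1}$ is the Kronecker symbol, and $\sigma_3$ counts as a variable of all three constraints \eqref{eq:c3}. Let $C$ be the set of all $9|E|$ constraints.

The nine constraints of $uv$ imply $\sum_ix_{ui}-\sum_ix_{vi}=\sigma_1\sigma_2\sigma_3\ne0$. Coloring each vertex by the sum of its shares, we deduce that
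\begin{equation}
\text{in a NO instance, every assignment violates at least $\eta|C|/9$ constraints.}
\label{eq:sound}
\end{equation}

A \emph{label} of $c\in C$ is an assignment to the variables of $c$ that satisfies $c$. A constraint has at most $q=486$ labels, which we identify with elements of $[q]$. We shall use two facts.
\begin{itemize}
\item[(F1)] Two distinct constraints have at most one variable in common.
\item[(F2)] In a uniformly random label of $c$, any two variables are uniform and independent.
\end{itemize}
The first holds by inspection, since $G$ is simple. The second holds because $c$ contains at least three table entries, and can be solved uniquely for any of them.

Define a symmetric matrix $S$ indexed by $C\times[q]$ as follows. Its block $(c,c')$ is the uniform probability distribution on the pairs $(a,b)$ of a label of $c$ and a label of $c'$ that agree on the common variables. Let $L\subseteq\R^{C\times[q]}$ be the subspace of all $w$ such that:
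\begin{itemize}
\item $w(c,a)=0$ if $a$ is not a label of $c$;
\item $\sum_aw(c,a)$ is the same for all $c\in C$;
\item for every variable $\xi$ and value $\omega$, the sum $\sum_{a:\,a(\xi)=\omega}w(c,a)$ is the same for all $c$ containing $\xi$.
\end{itemize}

\begin{lemma}
\label{lem:S}
For every $G$, the matrix $S$ is PSD, its columns lie in $L$, and its diagonal blocks are diagonal matrices of trace one.
\end{lemma}
\begin{proof}
The last claim is clear. By (F1) and (F2), a pair $(a,b)$ from the block $(c,c')$ with $c\ne c'$ can be sampled by choosing the common variable (if any) uniformly, and then the two labels uniformly and independently given its value.

For a label $b$ of $c'$, the column $(c',b)$ is therefore a fixed multiple of the list, over $c\in C$, of the conditional laws of $a$ given $b$. Under this law, a variable $\xi$ of $c$ equals $b(\xi)$ if it occurs in $c'$, and is uniform otherwise, by (F2). This does not depend on $c$, so the column is in $L$.

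Now let $f\in\R^{C\times[q]}$. Let $\mu_c$ be the mean of $f(c,a)$ for a uniform label $a$, and let $f_{c\xi}$ be its conditional mean given $a(\xi)$, minus $\mu_c$. Using the inner product of the uniform measure on the values of $\xi$, for $c\ne c'$ we have
\[\sum_{a,b}S_{(c,a),(c',b)}\,f(c,a)f(c',b)=\mu_c\mu_{c'}+\sum_{\xi\in c\cap c'}\langle f_{c\xi},f_{c'\xi}\rangle.\]
For $c=c'$ the same holds with $\ge$, by (F2) and Bessel's inequality. Summing over $c$ and $c'$ gives $f^\top Sf\ge(\sum_c\mu_c)^2+\sum_\xi\|\sum_{c\ni\xi}f_{c\xi}\|^2\ge0$.
\end{proof}

\begin{lemma}
\label{lem:yes}
If $G$ is a YES instance, then $S=\E\,zz^\top$ for a random vector $z\in\{0,1\}^{C\times[q]}$ that has exactly one nonzero entry in each block $c$.
\end{lemma}
\begin{proof}
Fix a proper coloring $\chi$. Independently for all vertices and edges, choose the shares of $v$ uniformly with sum $\chi(v)$, and the signs of $uv$ uniformly with product $\chi(u)-\chi(v)$. Given these choices, Eq.~\eqref{eq:c1}--\eqref{eq:c3} prescribe the row and column sums of the $6\times3$ table obtained by placing $(\sigma_2r_{ij})$ above $(-s_{ij})$. The prescribed column sums are zero, and the prescribed row sums add up to $\sigma_1\sigma_2(\chi(u)-\chi(v))-\sigma_3=0$. Over $\mathbb{F}_3$, there are exactly $3^{(d-1)(e-1)}$ tables of size $d\times e$ whose row and column sums are prescribed with equal totals. We choose one uniformly, independently for each edge. All constraints now hold, and we let $z$ indicate their labels.

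Consider one or two constraints. They involve at most two shares of any vertex and at most two signs of any edge, so the shares and signs they involve are uniform and independent. Now condition on all shares and signs. In each table our constraints involve at most two lines (rows or columns). Fill these lines in any way that gives them the prescribed sums. What is left is a nonempty rectangular table whose row and column sums are prescribed with equal totals, so the number of completions does not depend on the filling. Thus all valid fillings are equally likely. Their number does not depend on the shares and signs, because each of the constraints has a table entry that does not occur in the other. The pair of labels is therefore uniform among the agreeing pairs, as required.
\end{proof}

\subsection{Tensor powers of the subspace}
\label{s:tensor}
In a NO instance, a vector of $L$ cannot be concentrated on one label in almost every block. We prove this in a form that can be iterated. Let
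\[\lambda=1-\frac{\eta}{15000\,q^4},\]
and let $|\cdot|$ denote the Euclidean norm in $\R^d$.

\begin{lemma}
\label{lem:step}
Let $G$ be a NO instance. Let $X_j:C\times[q]\to\R^d$ be finitely many maps, all of whose coordinate functions belong to $L$. Put
\[A_c=\sum_j\Big(\sum_a|X_j(c,a)|^2\Big)^2,\qquad A'_c=\sum_j\sum_a|X_j(c,a)|^4.\]
Then $\avg_c\sqrt{A'_c}\le\lambda\avg_c\sqrt{A_c}$.
\end{lemma}
\begin{proof}
First fix $j$. The vector $m_j=\sum_aX_j(c,a)$ does not depend on $c$. Let $a_c$ maximize $|X_j(c,a)|$, and put
\[\rho_c=\sum_{a\ne a_c}|X_j(c,a)|,\qquad \nu_{cj}=\sum_a|X_j(c,a)|^2.\]
Call $c$ \emph{sharp} for $j$ if $\rho_c<|m_j|/2$, and \emph{blunt} otherwise.

If $c$ is sharp then $X_j(c,a_c)\ne0$, so $a_c$ is a label. Suppose that two sharp constraints $c,c'$ share a variable $\xi$ and that $\omega=a_c(\xi)\ne a_{c'}(\xi)$. The sum of $X_j(c,a)$ over the labels with $a(\xi)=\omega$ has norm at least $|m_j|-\rho_c>|m_j|/2$. The corresponding sum for $c'$ has norm at most $\rho_{c'}<|m_j|/2$. This contradicts the definition of $L$. Hence one assignment satisfies all the sharp constraints, and by \eqref{eq:sound} at least $\eta|C|/9$ constraints are blunt for $j$.

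For every $c$ we have $\nu_{cj}\ge|m_j|^2/q$, by the Cauchy--Schwarz inequality. If $c$ is sharp, then $\nu_{cj}\le(|m_j|+2\rho_c)^2\le4|m_j|^2$. If $c$ is blunt, then $|X_j(c,a_c)|\le|m_j|+\rho_c\le3\rho_c$, so that
\[\nu_{cj}-|X_j(c,a_c)|^2\ge\frac{\rho_c^2}{q}\ge\frac{|X_j(c,a_c)|^2}{9q}.\]
In the blunt case it follows that
\[\sum_a|X_j(c,a)|^4\le|X_j(c,a_c)|^2\,\nu_{cj}\le\Big(1-\frac1{10q}\Big)\nu_{cj}^2.\]

Next we sum over $j$. Let $M=\sum_j|m_j|^4$. Let $H_c$ and $D_c$ be the sums of $\nu_{cj}^2$ and of $|m_j|^4$, respectively, over those $j$ for which $c$ is blunt. We have shown that
\[A_c-A'_c\ge\frac{H_c}{10q},\qquad \frac{M}{q^2}\le A_c\le16M+H_c,\qquad H_c\ge\frac{D_c}{q^2},\qquad \avg_cD_c\ge\frac{\eta M}{9}.\]
Put $\Delta_c=H_c/\sqrt{A_c}$, with $\Delta_c=0$ if $A_c=0$. The first inequality gives $\sqrt{A_c}-\sqrt{A'_c}\ge\Delta_c/(20q)$. It therefore suffices to prove that
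\begin{equation}
\avg_c\sqrt{A_c}\le\frac{721\,q^3}{\eta}\avg_c\Delta_c.
\label{eq:delta}
\end{equation}
If $M=0$, then $H_c=A_c$ and this is clear. Otherwise, the bounds on $A_c$ give $\sqrt{A_c}\le16q\sqrt M+\Delta_c$. Since $x/\sqrt{16M+x}$ increases with $x\ge0$, and $D_c\le M$, we also have
\[\Delta_c\ge\frac{H_c}{\sqrt{16M+H_c}}\ge\frac{D_c}{5q^2\sqrt M}.\]
Averaging yields $\sqrt M\le(45q^2/\eta)\avg_c\Delta_c$, and Eq.~\eqref{eq:delta} follows.
\end{proof}

A vector $w$ of the tensor power $L^{\otimes t}$ has entries $w(c,a)$ with $c\in C^t$ and $a\in[q]^t$. We write $w_c\in\R^{[q]^t}$ for its block $c$.

\begin{lemma}
\label{lem:tensor}
If $G$ is a NO instance, then for all $t\ge1$ and $w\in L^{\otimes t}$,
\[\avg_{c\in C^t}\|w_c\|_4^2\le\lambda^t\avg_{c\in C^t}\|w_c\|_2^2.\]
\end{lemma}
\begin{proof}
For $0\le i\le t$ let
\[\Psi_i=\avg_{c\in C^t}\bigg(\sum_{a_1,\dots,a_i}\Big(\sum_{a_{i+1},\dots,a_t}w(c,a)^2\Big)^2\bigg)^{1/2}.\]
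Then $\Psi_0=\avg_c\|w_c\|_2^2$ and $\Psi_t=\avg_c\|w_c\|_4^2$. Fix $i\ge1$ and all components of $c$ except $c_i$. For $j=(a_1,\dots,a_{i-1})$, let $X_j(c_i,a_i)$ be the vector of the numbers $w(c,a)$, indexed by $(a_{i+1},\dots,a_t)$. Its coordinate functions are in $L$, because $w\in L^{\otimes t}$. The expressions under the square root in $\Psi_{i-1}$ and $\Psi_i$ are the quantities $A_{c_i}$ and $A'_{c_i}$ of Lemma \ref{lem:step}. Applying that lemma, and averaging over the fixed components, gives $\Psi_i\le\lambda\Psi_{i-1}$.
\end{proof}

\subsection{From labels to signs}
\label{s:encode}
Let $\mathcal F$ be a list of functions $f:[q]^t\to\{-1,1\}$, with repetitions allowed. We call it \emph{balanced} if $\avg_{f\in\mathcal F}f(a)f(b)=0$ whenever $a\ne b$. Put $m=|C|^t|\mathcal F|$, and define a linear map $B$ into $\R^m$ by
\[(Bw)_{(c,f)}=\langle w_c,f\rangle=\sum_aw(c,a)f(a)\qquad(c\in C^t,\ f\in\mathcal F).\]
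Let
\[\Gamma^0=B\,S^{\otimes t}B^\top,\qquad U=B(L^{\otimes t}),\]
and let $P$ be the orthogonal projector onto $U$. If $\mathcal F$ is balanced, then
\begin{equation}
\frac1m\|Bw\|_2^2=\avg_c\|w_c\|_2^2.
\label{eq:iso}
\end{equation}
In particular $B$ is then injective, so all the matrices above have at most $m$ rows and columns. Both $\Gamma^0$ and $P$ are rational, and can be computed in time polynomial in $m$.

\begin{lemma}
\label{lem:gamma}
For every $G$, the matrix $\Gamma^0$ is a correlation matrix, and $\langle P,\Gamma^0\rangle=m$. If $G$ is a YES instance, then $\Gamma^0\in\CUT{m}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:S}, $S^{\otimes t}$ is PSD, its columns are in $L^{\otimes t}$, and its diagonal blocks are diagonal of trace one. So $\Gamma^0$ is PSD with unit diagonal, and $P\Gamma^0=\Gamma^0$. For a YES instance, let $z$ be the tensor product of $t$ independent copies of the vector of Lemma \ref{lem:yes}. Then $\E\,zz^\top=S^{\otimes t}$, and each block of $z$ is a standard basis vector. Hence $y=Bz$ is a sign vector with $\E\,yy^\top=\Gamma^0$.
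\end{proof}

\subsection{Noisy membership in $\CUT{n}$}
\label{s:noisy}
To reach a logarithmic factor, we need a list $\mathcal F$ that creates a gap of order $k$ with not many more than $2^k$ functions.

\begin{lemma}
\label{lem:sketch}
Let $k$ be a power of two. There is a balanced list $\mathcal F$ with $2^k\le|\mathcal F|\le2^k(4kq^t)^4$, computable in time polynomial in its size, such that every $u\in\R^{[q]^t}$ satisfies
\[\|u\|_2^2\le\frac4k\max_{f\in\mathcal F}\langle u,f\rangle^2+\sqrt k\,\|u\|_4^2.\]
\end{lemma}
\begin{proof}
Embed $[q]^t$ in the smallest field of characteristic two having at least $\max(q^t,2k)$ elements. Evaluate a uniformly random polynomial of degree at most three at $a$, and keep $\log_2(2k)$ bits of the value. This gives 4-wise independent pairs $(\beta(a),\varepsilon(a))$, each uniform in $[k]\times\{-1,1\}$. For every polynomial and every $s\in\{-1,1\}^k$, put the function $f(a)=s_{\beta(a)}\varepsilon(a)$ in $\mathcal F$. This list is balanced and has the stated size.

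We may assume $\|u\|_2^2>\sqrt k\,\|u\|_4^2$. For $j\in[k]$ let $Z_j=\sum_{a:\,\beta(a)=j}\varepsilon(a)u_a$. Then
\[\E Z_j^2=\frac{\|u\|_2^2}{k},\qquad \E Z_j^4\le\frac{3\|u\|_2^4}{k^2}+\frac{\|u\|_4^4}{k}\le4(\E Z_j^2)^2.\]
By H\"older's inequality, $\E|Z_j|\ge(\E Z_j^2)^{3/2}(\E Z_j^4)^{-1/2}\ge\|u\|_2/(2\sqrt k)$. So some polynomial has $\sum_j|Z_j|\ge\sqrt k\,\|u\|_2/2$. This sum equals $\langle u,f\rangle$ when each $s_j$ is the sign of $Z_j$.
\end{proof}

\begin{proposition}
\label{prop:red}
Given $G$ and a power of two $k\ge2$, one can compute rational symmetric matrices $\Gamma$ and $W$ of order $n$, where $2^k\le n\le|C|^{O(\log k)}2^{O(k)}$, in time polynomial in $n$, such that:
\begin{itemize}
\item[(i)] $\Gamma$ is a correlation matrix, $W$ has zero diagonal, and $\langle W,\Gamma\rangle=1$;
\item[(ii)] if $G$ is a YES instance, then $\Gamma\in\CUT{n}$;
\item[(iii)] if $G$ is a NO instance, then $y^\top Wy\le64/k$ for all $y\in\{-1,1\}^n$, and $g(\Gamma)\ge k/64$.
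\end{itemize}
\end{proposition}
\begin{proof}
Let $t=O(\log k)$ be the least integer with $\sqrt k\,\lambda^t\le1/2$, and carry out the construction of Sect.~\ref{s:encode} with the list of Lemma \ref{lem:sketch}. Let $n=m^2$ and, with $J$ of order $m$, put
\[R=\frac1mP-\frac{16}k(I-P),\qquad R'=\frac1{m^2}\,R\otimes J,\qquad \Gamma=\Gamma^0\otimes J.\]
The number $\tau=\tr R'=(\tr R)/m$ satisfies $-16/k\le\tau\le1/m\le1/2$. Let $W$ be obtained from $R'/(1-\tau)$ by setting the diagonal to zero.

By Lemma \ref{lem:gamma}, $\langle R',\Gamma\rangle=\langle R,\Gamma^0\rangle=1$. The diagonal contributes $\tau$ to this inner product, which proves (i). Repeating each coordinate of a sign vector $m$ times proves (ii).

Let $G$ be a NO instance, and let $v=Bw$ with $w\in L^{\otimes t}$. Apply Lemma \ref{lem:sketch} to each block $w_c$ and average. By Eq.~\eqref{eq:iso} and Lemma \ref{lem:tensor},
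\[\frac1m\|v\|_2^2\le\frac4k\|v\|_\infty^2+\sqrt k\,\lambda^t\,\frac1m\|v\|_2^2.\]
By the choice of $t$, we obtain
\begin{equation}
\forall v\in U\qquad \frac1m\|v\|_2^2\le\frac8k\|v\|_\infty^2.
\label{eq:spiky}
\end{equation}
Now let $x\in[-1,1]^m$ and $d=\|x-Px\|_2$. Then $\|Px\|_\infty\le1+d$, so Eq.~\eqref{eq:spiky} gives
\[x^\top Rx\le\frac8k(1+d)^2-\frac{16}kd^2\le\frac{16}k.\]
For $y\in\{-1,1\}^n$, let $x_i$ be the average of $y$ over the $m$ copies of the index $i$. Then $y^\top R'y=x^\top Rx$, and hence
\[y^\top Wy=\frac{x^\top Rx-\tau}{1-\tau}\le\frac{64}k.\]
Finally, since $W$ has zero diagonal, every feasible $p$ in Eq.~\eqref{eq:g} satisfies $1=\langle W,\Gamma\rangle=\sum_yp_y\,y^\top Wy\le64\|p\|_1/k$.
\end{proof}

\begin{theorem}
\label{thm:noisy}
\begin{itemize}
\item[(a)] For every constant $K\ge1$, noisy membership with factor $K$ is $\NP$-hard under Karp reductions.
\item[(b)] There is a constant $c_0>0$ such that every problem in $\NP$ reduces to noisy membership with factor $c_0\ln n\ge1$, by a deterministic many-one reduction running in time $N^{O(\log\log N)}$. In particular, this problem has no polynomial-time algorithm unless $\NP\subseteq\DT$.
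\end{itemize}
\end{theorem}
\begin{proof}
We combine Thm.~\ref{thm:pcp} with Prop.~\ref{prop:red}. For (a), fix a power of two $k>64K$. Then $n$ is polynomial in $|C|$.

For (b), let $k$ be the least power of two with $k\ge\ln|C|\cdot\ln\ln|C|$. Then $\log k=O(\log\log|C|)$, so $\ln n\le c_1k$ for an absolute constant $c_1$. Hence $n=|C|^{O(\log\log|C|)}$, and $k/64>c_0\ln n$ for $c_0=1/(65c_1)$. By taking disjoint copies of $G$, we may assume that $|C|$ is large enough to have $c_0\ln n\ge1$.
\end{proof}

\subsection{Dominated membership in $\CUT{n}$}
\label{s:dom}
We now let $t$ be a constant, and let $\mathcal F$ consist of all functions $[q]^t\to\{-1,1\}$. This list is balanced and has constant size, so $\Gamma^0$ is computed in polynomial time.

We use the mean central limit theorem \cite{goldstein}: if $Z$ is a sum of independent centered variables $Z_a$ with total variance $\sigma^2>0$, then every 1-Lipschitz function $\psi$ satisfies
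\[|\E\psi(Z)-\E\psi(\sigma\zeta)|\le\sigma^{-2}\sum_a\E|Z_a|^3.\]

\begin{lemma}
\label{lem:clt}
Let $G$ be a NO instance, and $\mathcal F$ the list of all sign functions. For every $v\in U$ there are numbers $\sigma_c\ge0$ with $\avg_c\sigma_c^2=\|v\|_2^2/m$ such that, for every 1-Lipschitz $\psi$,
\[\frac1m\sum_{i\le m}\psi(v_i)\le\avg_c\E\psi(\sigma_c\zeta)+\lambda^{t/2}\frac{\|v\|_2}{\sqrt m}.\]
\end{lemma}
\begin{proof}
Write $v=Bw$ with $w\in L^{\otimes t}$, and let $\sigma_c=\|w_c\|_2$. For uniform $f\in\mathcal F$, the entry $\langle w_c,f\rangle$ is a sum of independent centered terms. If $w_c\ne0$, the error in the central limit theorem is at most $\|w_c\|_3^3/\sigma_c^2\le\|w_c\|_\infty\le\|w_c\|_4$; if $w_c=0$ there is no error. By the Cauchy--Schwarz inequality, Lemma \ref{lem:tensor} and Eq.~\eqref{eq:iso}, we have $\avg_c\|w_c\|_4\le\lambda^{t/2}\|v\|_2/\sqrt m$.
\end{proof}

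\begin{theorem}
\label{thm:dom}
For every constant $\alpha\in(2/\pi,1]$, dominated membership with factor $\alpha$ is $\NP$-hard under Karp reductions.
\end{theorem}
\begin{proof}
Choose $t$ such that $\gamma=\sqrt{2/\pi}+\lambda^{t/2}$ satisfies $\gamma^2<\alpha$, and map $G$ to $\Gamma^0$. YES instances are covered by Lemma \ref{lem:gamma}. For a NO instance, let $y\in\{-1,1\}^m$ and $v=Py$. Lemma \ref{lem:clt} with $\psi(x)=|x|$ gives
\[\|v\|_2^2=y^\top v\le\|v\|_1\le\gamma\sqrt m\,\|v\|_2.\]
Thus $y^\top Py\le\gamma^2m$, and so $\langle P,Y\rangle\le\gamma^2m$ for all $Y\in\CUT{m}$. If $Y\succeq\alpha'\Gamma^0$, then $\langle P,Y\rangle\ge\alpha'\langle P,\Gamma^0\rangle=\alpha'm$. Therefore $h(\Gamma^0)\le\gamma^2<\alpha$.
\end{proof}

\subsection{Hardness corollaries}
In this section $c_0$ is the constant of Thm.~\ref{thm:noisy}.

\subsubsection{The correlation polytope and its cone}
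The barycenter of $\COR{n}$ is $Z^*=(I+J)/4$. By \cite[Thm.~4.1]{source}, $Z\in\COR{n}$ iff the bordered matrix
\[\mathcal L(Z)=\begin{pmatrix}Z&\mathsf{diag}(Z)\\ \mathsf{diag}(Z)^\top&1\end{pmatrix}\]
belongs to $\CONX{n+1}$.

\begin{corollary}
\label{cor:cor}
For every constant $\theta\in(0,1]$, it is $\NP$-hard under Karp reductions to distinguish $Z\in\COR{n}$ from $\theta Z+(1-\theta)Z^*\notin\COR{n}$. For $\theta=1/(c_0\ln n)$ this cannot be done in polynomial time unless $\NP\subseteq\DT$. Both claims hold for inputs such that $\mathcal L(Z)$ is PSD and entrywise non-negative.
\end{corollary}
\begin{proof}
Given a correlation matrix $\Gamma$, let $Z=(J+\Gamma)/4$, so that $\theta Z+(1-\theta)Z^*=(J+\Gamma_\theta)/4$. If $\Gamma_\theta=\E\,yy^\top$ for a random sign vector $y$, we may assume $\E y=0$ after multiplying by a random sign. Then $x=(y+\mathbf 1)/2$ has $\E\,xx^\top=(J+\Gamma_\theta)/4$. Conversely, for a random $x\in\{0,1\}^n$ with these second moments, $y=2x-\mathbf 1$ has $\E\,yy^\top=\Gamma_\theta$. The hardness now follows from Thm.~\ref{thm:noisy} and Eq.~\eqref{eq:gauge}. The matrix $\mathcal L(Z)$ is non-negative, and the Schur complement of its last entry is $\Gamma/4\succeq0$.
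\end{proof}

Since $\mathcal L$ is affine, the same statements hold for $\CONX{n+1}$, with $\mathcal L(Z^*)$ as the noise.

\subsubsection{Relaxed rank and quadratic programming}
\begin{corollary}
Unless $\NP\subseteq\DT$, neither of the following can be approximated within a factor $c_0\ln n$ in polynomial time:
\begin{itemize}
\item[(i)] the off-diagonal relaxed rank of a correlation matrix;
\item[(ii)] the optimal value of Eq.~\eqref{eq:qp}, for $W$ with zero diagonal.
\end{itemize}
\end{corollary}
\begin{proof}
Use Prop.~\ref{prop:red} with $k$ as in the proof of Thm.~\ref{thm:noisy}(b). For a YES instance, $g(\Gamma)\le1$ and the optimum of Eq.~\eqref{eq:qp} is at least $\langle W,\Gamma\rangle=1$. For a NO instance, $g(\Gamma)\ge k/64>c_0\ln n$ and the optimum is at most $64/k$.
\end{proof}

Both bounds are tight up to a constant, by Cor.~\ref{cor:eig} and by \cite{nrt,megretski,cw}.

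\subsubsection{Decomposition under a promise}
The rank problems of \cite{source} come with the promise that the input belongs to the polyhedron. This promise does not make approximate decomposition easy.

\begin{corollary}
Consider polynomial-time algorithms that, for every rational $\Gamma\in\CUT{n}$, output a rational convex combination $Y$ of vertices of $\CUT{n}$, as a list of vertices and weights. Unless $\PP=\NP$, no such algorithm guarantees $Y=\Gamma_\theta$ for a rational constant $\theta\in(0,1]$, and none guarantees $Y\succeq\alpha\Gamma$ for a rational constant $\alpha\in(2/\pi,1]$.
\end{corollary}
\begin{proof}
Run the algorithm, up to its time bound, on an instance of the corresponding gap problem, and check its output in polynomial time. The check succeeds on YES instances and cannot succeed on NO instances.
\end{proof}

\section{Related results}
\label{s:related}

\subsection{Bell correlations}
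The two-party analogue of the cut polytope is
\[\BELL{n}=\mathsf{cvx}\{xy^\top\mid x,y\in\{-1,1\}^n\}.\]
Its points are the correlations that have a local hidden variable model, and adding white noise to $\Gamma$ now means multiplying it by a scalar. By Grothendieck's inequality, a semidefinite program approximates the largest multiple of $\Gamma$ in $\BELL{n}$ within a factor $K_G<1.783$ \cite{krivine}. We obtain a slightly smaller hardness factor, using the operator and the calculation with which Davie and Reeds bounded $K_G$ from below \cite{davie,reeds}.

\begin{proposition}
For a rational correlation matrix $\Gamma$, it is $\NP$-hard under Karp reductions to distinguish $\Gamma\in\BELL{n}$ from $\Gamma/1.676\notin\BELL{n}$.
\end{proposition}
\begin{proof}
Use the matrix $\Gamma^0$ of Sect.~\ref{s:dom}, with $\lambda^{t/2}\le10^{-5}$. For a YES instance, $\Gamma^0\in\CUT{m}\subseteq\BELL{m}$. Let $\phi$ be the standard Gaussian density and $\mu=\phi(1/4)/2=0.19333\ldots$ By Lemma \ref{lem:gamma}, $\langle P-\mu I,\Gamma^0\rangle/m=1-\mu>0.8066$.

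Consider a NO instance and sign vectors $x,y$. Let $z=(x+y)/2$ and $v=Pz$. Then
\[x^\top Py\le\|v\|_2^2=2z^\top v-\|v\|_2^2,\qquad x^\top y=2\|z\|_1-m,\qquad \|v\|_2^2\le m.\]
With $\psi(s)=\max(|s|-\mu,0)$ we have $z_iv_i-\mu|z_i|\le\psi(v_i)$. So Lemma \ref{lem:clt} gives
\[\frac1m\,x^\top(P-\mu I)y\le\mu+\max_{\sigma\ge0}F(\sigma)+2\cdot10^{-5},\qquad\text{where } F(\sigma)=2\,\E\psi(\sigma\zeta)-\sigma^2.\]
The derivative $F'(\sigma)=4\phi(\mu/\sigma)-2\sigma$ has the sign of $2s\phi(s)-\mu$, where $s=\mu/\sigma$. The function $2s\phi(s)$ increases on $[0,1]$, then decreases to zero, and equals $\mu$ at $s=1/4$. Hence the only local maxima of $F$ are $F(0)=0$ and
\[F(4\mu)=16\mu^2-4\mu\Pr(\zeta>1/4)=0.28771\ldots\]
It follows that $\langle P-\mu I,Y\rangle/m<0.4812<0.8066/1.676$ for every $Y\in\BELL{m}$, which excludes $Y=\Gamma^0/1.676$.
\end{proof}

\subsection{Complete support graphs}
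Apply Thm.~\ref{thm:noisy}(a) with $K=2$. As in Cor.~\ref{cor:cor}, the matrix $\mathcal L((J+\Gamma_{1/2})/4)$ is in $\CONX{n+1}$ for YES instances and outside it for NO instances. All its entries are at least $1/8$. Membership in the correlation cone is thus $\NP$-hard when the support graph is complete. Complete graphs are chordal, so, unless $\PP=\NP$, the polynomial case for chordal support graphs in \cite[Sect.~5.1.3]{source} needs a further hypothesis, such as bounded clique size.

\section{Conclusion}
\label{s:concl}
In both measures of loss that we studied, Gaussian rounding marks the limit of efficient computation for the cut polytope. The threshold is $\Theta(\log n)$ for added noise, assuming $\NP\not\subseteq\DT$, and it is $2/\pi$ in the semidefinite order, assuming $\PP\ne\NP$.

Three questions remain. Our logarithmic bound uses a tensor power of order $\log\log N$, and we do not know whether it follows from $\PP\ne\NP$ alone. We have not determined the best constant in front of $\ln n$. For Bell correlations, we leave open the range of factors between $1.676$ and $K_G$.

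\end{document}
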